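# General Community Detection for Multi-relational Sparse Networks with a Constant Fraction of Corrupted Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network data often come in many sparse layers, and the recorded edges are seldom all reliable. We study the recovery of the common communities of a multilayer stochastic block model with $n$ nodes, $T$ layers, expected degree at most $d$ per layer and signal strength $\lambda$. The layers may be assortative, disassortative or singular. An adversary inspects the network and then inserts or deletes $\varepsilon nTd$ edges. For a fixed number of balanced communities, we give a polynomial-time method that misclassifies a proportion at most $e^{-c\lambda Td}+C\varepsilon/\lambda$ of the nodes, provided $\lambda\min\{\sqrt T d,nd,n\}\ge C$ and $\varepsilon\le c\lambda$. The rate is minimax optimal up to the constants, and the condition contains no logarithmic factor. If the alterations are spread evenly over the nodes, the method is consistent even for constant $\varepsilon$. In contrast, a budget $\varepsilon$ of order $d$ erases the sum of squared adjacency matrices on which earlier methods rely.

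## 1. Introduction

Many data sets record several kinds of relations among one set of individuals, or one relation at many points in time. Each relation is a *layer* of a *multi-relational network*. A basic task is to find communities shared by all layers. A single layer may be far too sparse to reveal them. Adding up the layers may not help either, because assortative and disassortative layers cancel.

Bhattacharyya and Chatterjee [4] avoided this cancellation by clustering the leading eigenvectors of a pruned sum of squared adjacency matrices, with the diagonal removed. For a fixed number of balanced communities, their main result (Theorem 4.1 of [4]) bounds the misclassified proportion by $O(\lambda^{-2}(Td)^{-1/2})$ when $\lambda(Td)^{1/4}$ is large. Lei and Lin [17] studied the unpruned matrix. For constant $\lambda$ and bounded $d$, they obtained the bound $O(1/n+\log(n+T)/(Td^2))$ when $\sqrt Td\ge C\sqrt{\log(n+T)}$. Lei, Zhang and Zhu [19] showed, under the low-degree conjecture, that polynomial-time methods fail when $\sqrt Td\le c(\log n)^{-1.4}$. Exponential error rates are known for one layer [10, 26], for assortative layers [5, 23], and for layers that are individually informative [1].

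These guarantees require the data to follow the model. For a single network there is a developed theory of adversarial errors, covering both corrupted edges and corrupted nodes [6, 7, 11, 20, 21]. It cannot be applied to the sum of the layers, which may carry no signal. Nor can it be applied to the sum of their squares. When $d$ is small, only a fraction $O(d)$ of the edges contribute to that matrix off its diagonal, and the adversary can delete them all. *We know of no earlier polynomial-time method for general sparse layers that tolerates a constant fraction of adversarial edges.*

### 1.1. Contributions of this work

(a) We strengthen Theorem 4.1 of [4] so that the edges need not all come from the model. A constant fraction of them may be adversarial, even when $d\to0$.

(b) In the same theorem, the requirement that $\lambda(Td)^{1/4}$ be large becomes the requirement that $\lambda\sqrt Td$ be large, and the polynomial error term becomes exponential. Every connectivity matrix may be singular. The logarithmic factor in the condition of [17] also disappears.

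(c) Our bound has three terms: sampling noise, nodes attacked directly, and nodes misclassified because their layers have been distorted. We show that none of them can be dropped.

We build on several known ideas. Our first stage relaxes the least squares criterion of [16], in the spirit of [24]. Pairing observations that share an index, here the layer, comes from the refutation of random XOR formulas [2, 3]. For that problem d'Orsi and Trevisan [8] removed the logarithmic factors, and they also found near-optimal assignments under adversarial signs. Schmidhuber and Hastings [25] gave a trace argument that counts only the degrees created by a walk and pays for its cycles. Lemma B.1 below is a counterpart of these results for layered graphs, and its proof uses the same two devices. Refining a rough initial estimate is standard [10], but the usual sample splitting is unavailable here, since the adversary sees all the data.

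### 1.2. Structure of the paper

The model is set out in §2 and the algorithms in §3. The results are stated and discussed in §4, and §5 lists open problems. All proofs are in the Appendix.

## 2. Multi-relational Network Data and Model

### 2.1. Multi-relational network data

A multi-relational network on $[n]=\{1,\dots,n\}$ is a tuple $A=(A_1,\dots,A_T)$ of symmetric $0/1$ matrices with zero diagonal. A *slot* is a pair $(t,e)$, where $t\in[T]$ and $e=\{i,j\}$ consists of two distinct nodes. The distance between two networks is the number of slots in which they differ.

### 2.2. Notations

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms, and $\|M\|_{\infty\to2}=\max_{\|x\|_\infty\le1}\|Mx\|_2$. The pseudoinverse is $M^\dagger$, the $K$-th largest singular value is $\sigma_K(M)$, and $\langle M\rangle$ is $M$ with its diagonal set to zero. The Kronecker product has entries $(M\otimes M')_{(i,k),(j,l)}=M_{ij}M'_{kl}$. For symmetric matrices,
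$$\operatorname{vec}(X)^\top(M\otimes M')\operatorname{vec}(X)=\operatorname{tr}(XMXM').\tag{2.1}$$
The loss $\ell(\hat z,z)$ is the number of misclassified nodes, minimized over permutations of the labels. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.3. Multilayer stochastic block model

Let $K\ge2$, and fix labels $z\in[K]^n$ with membership matrix $Z\in\{0,1\}^{n\times K}$. Every community has at least $m=\beta n$ nodes. Let $B_1,\dots,B_T$ be symmetric $K\times K$ matrices with entries in $[0,\rho]$, where $\rho=d/n\le1$, and put $P_t=ZB_tZ^\top$. The variables $(A_t)_{ij}$, $i<j$, $t\in[T]$, are independent Bernoulli$((P_t)_{ij})$. We write $W_t=A_t-\langle P_t\rangle$ for the noise. The signal strength is
$$\lambda=\lambda_{\min}\Big(\frac1T\sum_{t}(B_t/\rho)^2\Big).\tag{2.2}$$
Taking the trace gives $\lambda\le K\le1/\beta$.

The parameter in [4] is the average of the smallest eigenvalues of the matrices $(B_t/\rho)^2$. It is at most (2.2), and it vanishes if every $B_t$ is singular.

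### 2.4. Corrupted networks

Let $\mathcal N_\varepsilon(A)$ be the set of networks within distance $\varepsilon nTd$ of $A$. We observe an arbitrary $\tilde A\in\mathcal N_\varepsilon(A)$, which may depend on $A$ and on all the parameters. The expected number of edges of $A$ is at most $nTd/2$. Thus a constant $\varepsilon$ permits a constant fraction of the edges to be altered.

## 3. Community Detection Algorithms

### 3.1. Semidefinite clustering using all pairs of edges in a layer

For $e=\{i,j\}$, let $D_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. For a tuple $H$ of symmetric matrices with zero diagonal, define
$$\Phi(H)=\sum_t\sum_{e\ne f}(H_t)_e(H_t)_f\,D_e\otimes D_f .$$
The matrix $\langle\sum_tH_t^2\rangle$ uses only pairs of adjacent edges in a layer. The matrix $\Phi(H)$ uses all pairs in a layer, so it does not depend on a small subset of the edges.

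Let $\Pi$ be the orthogonal projection onto the column space of $Z$. A *relaxed projection* is a random symmetric $n\times n$ matrix $X$, on an auxiliary probability space with expectation $\mathsf E$, such that
$$\mathsf EX^2=\mathsf EX,\qquad \operatorname{tr}\mathsf EX=K,\qquad \max_{i,j}\mathsf EX_{ij}^2\le m^{-2},\qquad \mathsf E[X\otimes(I-X)]\succeq0.\tag{3.1}$$
The constant matrix $\Pi$ is an example. These constraints involve only the first two moments of $X$, and any mean and positive semidefinite covariance are realized by a Gaussian law. Step 2 below is therefore a semidefinite program of size polynomial in $n$. As usual, we ignore numerical precision.

> **Algorithm 1:** Semidefinite Clustering of Edge Pairs
>
> **Input:** Network $\tilde A$; parameters $K,d,\beta$. **Output:** Labels $u^0$.
>
> 1. Obtain $H$ from $\tilde A$ by emptying every layer that has more than $2nd$ edges.
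> 2. Maximize $\mathsf E\operatorname{vec}(X)^\top\Phi(H)\operatorname{vec}(X)$ over relaxed projections. Put $\bar X=\mathsf EX$.
> 3. Let $\hat U\in\mathbb R^{n\times K}$ contain orthonormal leading eigenvectors of $\bar X$.
> 4. Cluster the rows of $\hat U$ by a $K$-means algorithm with a fixed approximation ratio [12].

### 3.2. Refinement by regression on clipped block averages

For a labeling $u$ with class sizes $\hat n_b$, let $\bar Z\in\mathbb R^{n\times K}$ have entries $\mathbf 1\{u_j=b\}/\hat n_b$. Define the node profiles and the class profiles by
$$\mathcal R_u(H)=[H_1\bar Z,\dots,H_T\bar Z]\in\mathbb R^{n\times TK},\qquad \mathcal C_u(H)=\bar Z^\top\mathcal R_u(H)\in\mathbb R^{K\times TK}.$$
Let $\operatorname{clip}$ move each entry of a matrix to the nearest point of $[0,\rho]$.

> **Algorithm 2:** Iterated Regression on Class Profiles
>
> **Input:** Network $\tilde A$; parameters $K,d,\beta$. **Output:** Labels $\hat z$.
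>
> 1. Let $u=u^0$ be the output of Algorithm 1.
> 2. Repeat the following $\lceil\log_2n\rceil$ times, stopping if a class is empty. Compute $\hat B=\operatorname{clip}\mathcal C_u(\tilde A)$, and simultaneously replace every $u_i$ by $\arg\max_a(\mathcal R_u(\tilde A)\hat B^\dagger)_{ia}$.
> 3. Return $\hat z=u$.

The running time is polynomial in $n$ and $T$. Neither $\lambda$ nor $\varepsilon$ is an input.

## 4. Theoretical Justification

### 4.1. Error of $\hat z$ under the corrupted multilayer stochastic block model

Two more quantities enter the main theorem. The first is the effective total degree $\Gamma=\lambda\beta Td/\sqrt K$. The second is the number $h=h(A,\tilde A)$ of *heavy* nodes, meaning nodes that belong to more than $\Gamma/80$ altered slots.

**Theorem 4.1.** *There are absolute constants $\eta,c,C,C'>0$ with the following property. Suppose that*
$$\frac{K}{\sqrt T\,d}+\frac{K^2}{\beta Td}+\frac1{\beta^2}\Big(\varepsilon+\frac1n+\frac1{nd}\Big)\le\eta\lambda\beta^3.\tag{4.1}$$
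*Then, with probability at least $1-6\min\{n^{-1},e^{-c\Gamma}\}-2e^{-c\lambda^2\beta^{10}nTd}$, the output of Algorithm 2 satisfies*
$$\ell(\hat z,z)\le ne^{-c\Gamma}+2h+\frac{CK\varepsilon}{\lambda^2\beta^3d}\le ne^{-c\Gamma}+\frac{C'\sqrt K\,\varepsilon n}{\lambda\beta}\tag{4.2}$$
*simultaneously for all inputs $\tilde A\in\mathcal N_\varepsilon(A)$.*

*In particular, let $K$ and $\beta$ be fixed. If $\lambda\min\{\sqrt Td,nd,n\}$ is large enough and $\varepsilon/\lambda$ is small enough, then the misclassified proportion is at most $e^{-\Omega(\lambda Td)}+O(\varepsilon/\lambda)$ with probability at least $1-8e^{-\Omega(\lambda Td)}$.*

**Remark 4.2 (constant corruption levels).** Fix $K,\beta,\lambda$ and a small $\varepsilon>0$, and let $\sqrt Td$ exceed a large constant. If $Td\to\infty$, $nd\to\infty$ and $h=o(n)$, then $\hat z$ is consistent. The condition on $h$ allows a small constant fraction of the edges at *every* node to be altered. Recovery is exact if in addition $h=0$, $Td/\log n$ is large and $\varepsilon/d$ is small.

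**Remark 4.3 (comparison with [4]).** Theorem 4.1 of [4] has $\varepsilon=0$ and requires $\lambda\beta^2>\max\{7/n,C\sqrt K(Td)^{-1/4}\}$, with its smaller version of $\lambda$. It bounds the sum of the community-wise error proportions by $CK/(\lambda^2\beta^4\sqrt{Td})$.

Let $d\ge1$. Since $\lambda\beta\le1$, that requirement, with $C$ large, makes the first two terms of (4.1) small enough. Our bound on the same sum is $e^{-c\Gamma}/\beta$. The price is that $d$ and $\beta$ are inputs, and that the size condition $\lambda\beta^2n>7$ becomes $\lambda\beta^5n\ge C$. For fixed $\beta$ the latter changes only a constant.

Some lower bound on $d$ is needed in [4]. Take $d=n^{-2}$, $T=\lceil n^{5/2}\rceil$ and a fixed, entrywise positive, nonsingular $B_t/\rho$. Then $\lambda(Td)^{1/4}\to\infty$. But with probability tending to one, every layer is a matching (see the proof of Proposition 4.6) and every node has an edge. On that event the output of Algorithm 1 of [4] does not depend on $z$.

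**Remark 4.4 (dependent layers).** Suppose, as in §4.2 of [4], that $(B_t)$ is a stochastic process and the edges are conditionally independent. Theorem 4.1 applies conditionally on every realization of $(B_t)$ that satisfies its hypotheses.

### 4.2. Optimality of the error bound

Let $n$ be divisible by $12$. Let $\mathcal P(\lambda)$ be the class of models in §2.3 with $K=2$, $\beta=1/3$ and signal strength at least $\lambda$. The *risk* of an estimator is
$$\sup_{\mathcal P(\lambda)}\ \mathbb E\max_{\tilde A\in\mathcal N_\varepsilon(A)}\ell(\hat z(\tilde A),z).$$

**Theorem 4.5.** *The following bounds hold for every estimator, whatever its running time.*

*(a) If $1/T\le\lambda\le1/4$, the risk is at least*
$$\max\Big\{\frac n{24}e^{-20\lambda Td},\ \frac14\Big\lfloor\min\Big(\frac n6,\frac{\varepsilon n}{5\lambda}\Big)\Big\rfloor\Big\}.$$

*(b) Let $\lambda=1/4$ and $\varepsilon Td\ge\log(4n)$. Even if each node may belong to at most $\varepsilon Td$ altered slots, the risk is at least $\frac12\lfloor\min\{n/12,\varepsilon/(64d)\}\rfloor$.*

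By (a), the last bound in (4.2) is minimax optimal on $\mathcal P(\lambda)$, up to the two constants and rounding to whole nodes. In (b) we have $h=0$ once $\varepsilon\le1/1400$. Hence, for constant $\lambda$, the term of order $\varepsilon/d$ in (4.2) is necessary too. It arises because the adversary can reverse the apparent type of every layer in which a given node has an edge.

### 4.3. Breakdown of the sum of squared adjacency matrices

**Proposition 4.6.** *In every model of §2.3, with probability at least $1-d/\varepsilon$, some $\tilde A\in\mathcal N_\varepsilon(A)$ satisfies $\langle\sum_t\tilde A_t^2\rangle=0$.*

For example, take $T=n$ and $d=n^{-1/4}$, with $K,\beta,\lambda$ fixed. A budget $\varepsilon=n^{-1/5}$ erases the matrix used in [4, 17]. Under the same budget, Algorithm 2 misclassifies a proportion $O(n^{-1/5})$.

## 5. Conclusion and Future Works

General community structure in sparse layers can be recovered in polynomial time, at the minimax rate, with a constant fraction of adversarial edges. For fixed $K,\beta,\lambda$ and $T\le n^2$, the only degree condition is $\sqrt Td\ge C$. This is within a power of $\log n$ of the conjectural barrier of [19] for uncorrupted data.

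### 5.1. Future works

We have not optimized the powers of $K$ and $\beta$ or the constant in the exponent. Three other questions remain open: choosing $d$ and $\beta$ from corrupted data, treating the regime in which $\lambda nd$ is small, and replacing the large semidefinite program by a method suited to big networks.

## Appendix A. Preliminary facts

Since $\lambda\le K\le1/\beta$, condition (4.1) implies
$$\sqrt Td\ge\frac1{\eta\beta^3},\qquad\Gamma\ge\frac{K^{3/2}}{\eta\beta^3},\qquad\max\Big\{\varepsilon,\frac1n,\frac1{nd}\Big\}\le\eta\lambda\beta^5,\qquad\min\{m,\lambda m^2\}\ge\frac1\eta.\tag{A.1}$$
We use three standard inequalities.

**(F1)** (Chernoff.) A sum of independent variables in $[0,b]$ with mean at most $\mu$ is at least $8\mu$ with probability at most $e^{-8\mu/b}$.

**(F2)** (Talagrand's inequality, in the form of [13].) Let $\mathcal Z=\sup_{v\in\mathcal V}\sum_{t,e}v_{te}(W_t)_e$, where $\rho\|v\|_2^2\le\nu$ and $\|v\|_\infty\le b$ on $\mathcal V$. Then $\mathcal Z\le2\mathbb E\mathcal Z+C(\sqrt{\nu x}+bx)$ with probability at least $1-e^{-x}$.

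**(F3)** (Little Grothendieck inequality [22].) If a random vector $f$ has $\mathsf Ef_i^2\le s^2$ for all $i$, then $\mathsf E\|Mf\|_2^2\le\frac\pi2s^2\|M\|_{\infty\to2}^2$ for every fixed matrix $M$.

**Lemma A.1.** *If $M$ has independent centered columns $M_j$, then*
$$\mathbb E\|M\|_{\infty\to2}\le\sum_j\|\operatorname{Cov}M_j\|^{1/2}+2(\mathbb E\|M\|_F^2)^{1/2}.$$

*Proof.* We have $\|M\|_{\infty\to2}=\sup_{\|y\|_2\le1}\sum_j|y^\top M_j|$. For each $y$, the mean of the sum is at most the first term of the bound. By symmetrization and contraction [15], the expected supremum of the centered sum is at most $2\mathbb E\|\sum_j\xi_jM_j\|_2$, where the $\xi_j$ are independent signs. This is at most the second term. ∎

**Lemma A.2.** *Let $\mathcal G$ be a set of networks with $\mathbb P(A\in\mathcal G)\ge1/2$, and let $0<\delta\le1$. Then $A$ is within distance $\delta nTd$ of $\mathcal G$ with probability at least $1-2e^{-\delta^2nTd/8}$.*

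*Proof.* Let $f$ be the distance from $A$ to $\mathcal G$, and reveal the slots one at a time. The increments of the Doob martingale of $f$ are bounded by $1$, and their conditional variances sum to at most $nTd/2$. Since $\mathbb P(f=0)\ge1/2$, this gives $\mathbb Ef\le\sqrt{nTd}$. Freedman's inequality [9] gives
$$\mathbb P(f>\mathbb Ef+y)\le\exp\{-y^2/(nTd+2y/3)\}.$$
If $\delta^2nTd\ge4$, take $y=\delta nTd/2$. Otherwise the claim is trivial. ∎

## Appendix B. A bound on the quadratic noise

For an $n^2\times n^2$ matrix $M$, let $N(M)$ be the supremum of $|\mathsf E\operatorname{vec}(X)^\top M\operatorname{vec}(X)|$ over relaxed projections. This is a seminorm. By (3.1) we have $\mathsf E\|X\|_F^2=K$ and $\mathsf E|X_{ik}X_{jl}|\le m^{-2}$, so
$$N(M)\le\min\{K\|M\|,\ m^{-2}\|M\|_1\}.\tag{B.1}$$

**Lemma B.1.** *If $L:=\sqrt Td\ge1/\beta$ and $n\ge e^8$, then $\mathbb EN(\Phi(W))\le CKL$.*

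*Proof.* **Step 1: decoupling.** Let $A'$ be an independent copy of $A$, with noise $W'$. Then $\Phi(W)$ is four times the average, over all sets $\mathcal D$ of node pairs, of
$$\sum_t\sum_{e\in\mathcal D,\,f\notin\mathcal D}(W_t)_e(W_t)_f\,D_e\otimes D_f.$$
For fixed $\mathcal D$, replacing $(W_t)_f$ by $(W'_t)_f$ preserves the law of this sum. The result is a conditional expectation of $\sum_tW_t\otimes W_t'$. Jensen's inequality and two symmetrizations give
$$\mathbb EN(\Phi(W))\le16\,\mathbb EN(S),\qquad S=\sum_tS_t\otimes S_t',$$
where $S_t$ and $S_t'$ are $A_t$ and $A_t'$ with an independent uniform sign on each edge.

**Step 2: pruning.** Write $\deg_t$ and $\deg'_t$ for degrees in $A_t$ and $A'_t$. Call an index $(i,k)$ *regular* if
$$\begin{gathered}\max_t\deg_t(i),\ \max_t\deg_t'(k)\le9L,\qquad\sum_t\deg_t(i),\ \sum_t\deg'_t(k)\le9Td,\\ \sum_t\deg_t(i)\deg_t'(k)\le81L^2.\end{gathered}\tag{B.2}$$
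Condition on one given edge at $i$ in $A$ and one given edge at $k$ in $A'$. This amounts to adding these two edges to unconditioned networks. We claim that $(i,k)$ is then irregular with probability at most $5e^{-8L}$. Note that $d\le L\le Td$ and $L\ge1$. Before the edge at $i$ is added, the following hold.

- With $r=\lceil8L\rceil$, we have $\mathbb P(\max_t\deg_t(i)\ge r)\le Td^r/r!\le L^r/r!\le e^{-8L}$.
- By (F1), $\mathbb P(\sum_t\deg_t(i)\ge8Td)\le e^{-8L}$.
- Fix an augmented $A'$ that satisfies its two conditions in (B.2). The last sum in (B.2) then consists of independent terms in $[0,9L]$ and has mean at most $9L^2$. By (F1), it reaches $72L^2$ with probability at most $e^{-8L}$.

The added edge raises these three quantities by at most $1$, $1$ and $9L$. The first two estimates also apply to $k$, so the claim follows.

Let $S^\circ$ be $S$ with its irregular rows and columns set to zero. Then
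$$m^{-2}\,\mathbb E\|S-S^\circ\|_1\le m^{-2}\,Tn^4\rho^2\cdot10e^{-8L}=10\beta^{-2}L^2e^{-8L}\le C.$$
By (B.1), it remains to prove $\mathbb E\|S^\circ\|\le CL$.

**Step 3: walks.** Let $q=\lceil\log n\rceil$ and expand $\mathbb E\operatorname{tr}(S^\circ)^{2q}$. Each term is a pair of closed walks $(i_s)$ and $(k_s)$ of length $2q$, which use a common layer $t_s$ at step $s$.

The term vanishes unless each walk uses each of its slots an even number of times. Since (B.2) is preserved by deleting edges, the term also vanishes unless (B.2) holds at every $(i_s,k_s)$ *with degrees computed from the slots of the two walks alone*. Call a pair with both properties *admissible*. It contributes at most its *weight* $\rho^{p+p'}$, where $p$ and $p'$ are the numbers of distinct slots in the two walks.

The slots of one walk form a connected multigraph. Let $g$ be its number of edges minus its number of vertices plus one. Its *core* is obtained by repeatedly deleting vertices of degree one other than the starting vertex. The core degrees satisfy $\sum_v(\deg v-2)=2g-2$, and only the starting vertex can have degree below two. So all core degrees are at most $2g+1$. Slots outside the core are bridges, crossed alternately away from and towards the start.

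Each step of the walk has one of six types:

1. first use of a slot outside the core;
2. first use of a core slot, reaching an unvisited vertex;
3. first use of a core slot, reaching a visited vertex;
4. repeated use of a slot outside the core, away from the start;
5. use of a slot outside the core, towards the start;
6. repeated use of a core slot.

Exactly $g$ steps have type 3. Call types 1–4 *free* and types 5–6 *forced*. At most half of the uses of any slot are free, so each walk has at most $q$ free steps.

**Step 4: counting.** Fix $(i_0,k_0)$ and the two type sequences, in at most $n^236^{2q}$ ways. This determines the values $g,g'$ of the two walks. Consider any initial segment of an admissible pair with these data. We bound the total weight of its possible next steps, charging $\rho$ for each new slot.

A forced step has at most $2g+1$ choices of slot, and the slot determines the layer. Indeed, type 5 must use the slot by which the current vertex was first reached. Type 6 must use one of the previously used core slots at that vertex, and these are identified by the earlier types.

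Put $\theta=2q/n$. In a given layer $t$, steps of type 1 or 2 have total weight at most $n\rho=d$, and steps of type 3 at most $\theta d$. Steps of type 4 have total weight at most the layer-$t$ degree of the current vertex in the walk, which is at most $9L$.

If both walks take free steps, we sum over the layer. Apart from the factors $\theta$, condition (B.2) bounds this sum by $Td^2$, $9Td^2$ or $81L^2$, according as zero, one or two of the steps have type 4. Each of these is at most $(9L)^2$.

In every case, the next step has total weight at most $(2g+1)(2g'+1)$, times $9L$ for each free step, times $\theta$ for each step of type 3. The admissible pairs with the given data therefore have total weight at most
$$(9L)^{2q}\,(2g+1)^{2q}\theta^{g}\,(2g'+1)^{2q}\theta^{g'}.$$
Since $n\ge e^8$, we have $\theta\le e^{-q/2}$. Also $(2g+1)^2e^{-g/2}\le12$ for all $g\ge0$. Hence $\mathbb E\operatorname{tr}(S^\circ)^{2q}\le n^2(CL)^{2q}$. As $n^{1/q}\le e$, this gives $\mathbb E\|S^\circ\|\le CL$. ∎

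## Appendix C. Analysis of Algorithm 1

**Proposition C.1.** *There is an absolute constant $\eta_1>0$ such that the following holds if (4.1) is satisfied with $\eta=\eta_1$. With probability at least $1-2\exp(-\eta_1^2\lambda^2\beta^{10}nTd/8)$, we have $\ell(u^0,z)\le m/400$ for all $\tilde A\in\mathcal N_\varepsilon(A)$.*

*Proof.* Put $\delta=\eta_1\lambda\beta^5$, so that $\varepsilon\le\delta\le1$. We construct a set $\mathcal G$ of probability at least $1/2$ such that $\ell(u^0,z)\le m/400$ whenever $A\in\mathcal G$ and $\tilde A\in\mathcal N_{2\delta}(A)$. The algorithm sees only $\tilde A$, so Lemma A.2 and the triangle inequality then give the proposition.

Let $X$ be the maximizer in Algorithm 1, and put $Y=I-X$. From $\bar X^2\preceq\mathsf EX^2=\bar X$ we get $0\preceq\bar X\preceq I$. Also $\mathsf EY^2=I-\bar X$. Define
$$\mathcal L=\sum_t\mathsf E\|YP_t\|_F^2=\operatorname{tr}\Big((I-\bar X)\sum_tP_t^2\Big).$$
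Since $Z^\top Z\succeq mI$, we have $\sum_tP_t^2\succeq\lambda Tm^2\rho^2\,\Pi$. Since $\|\bar X\|_F^2\le K$, it follows that
$$\|\bar X-\Pi\|_F^2\le2\operatorname{tr}((I-\bar X)\Pi)\le\frac{2\mathcal L}{\lambda\beta^2Td^2}.\tag{C.1}$$

**Decomposition.** Write
$$\Phi(A)=\sum_t(P_t\otimes P_t+P_t\otimes W_t+W_t\otimes P_t)+\Phi(W)-\Xi .$$
Here $\Xi$ consists of the entries $((i,k),(j,l))$ of the first sum for which $i=j$, $k=l$ or $\{i,j\}=\{k,l\}$. There are at most $4n^3$ of them, each with expected absolute value at most $5T\rho^2$. Thus $\mathbb E\|\Xi\|_1\le20nTd^2$.

**Signal.** We have $P_t-XP_tX=YP_t+XP_tY$. By (2.1) and the last constraint in (3.1), $\mathsf E\operatorname{tr}(XP_tYP_t)\ge0$. Therefore
$$\sum_t\mathsf E\operatorname{tr}\big((P_t-XP_tX)P_t\big)\ge\mathcal L.\tag{C.2}$$

**Linear noise.** Let $U=Z(Z^\top Z)^{-1/2}$ and write $P_t=UR_tU^\top$. Put
$$G=\sum_tR_t^2,\qquad V_t=R_tG^{-1/2},\qquad F=U+XU,\qquad Q=YUG^{1/2}.$$
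Then $\sum_t\|V_t\|_F^2=K$ and $\mathsf E\|Q\|_F^2=\mathcal L$. Also $\mathsf E(XU)_{ia}^2\le\mathsf E(X^2)_{ii}=\bar X_{ii}\le1/m$, so $\mathsf EF_{ia}^2\le4/m$.

Let $W^{(a)}$ be the $nK\times n$ matrix whose $((b,i),j)$ entry is $\sum_t(V_t)_{ab}(W_t)_{ij}$. Using $\operatorname{tr}(YP_tW_t)=\operatorname{tr}(\Pi P_tYW_t)$, we obtain
$$\sum_t\operatorname{tr}\big((P_t-XP_tX)W_t\big)=\sum_t\operatorname{tr}(FV_tQ^\top W_t)=\sum_a\operatorname{vec}(Q)^\top W^{(a)}F_{\cdot a}.$$
The Cauchy–Schwarz inequality and (F3) give
$$\Big|\sum_t\mathsf E\operatorname{tr}\big((P_t-XP_tX)W_t\big)\Big|\le\sqrt{2\pi\mathcal L/m}\;\Theta,\qquad\Theta=\sum_a\|W^{(a)}\|_{\infty\to2}.\tag{C.3}$$

Put $\kappa_a^2=\sum_{t,b}(V_t)_{ab}^2$, and split $W^{(a)}$ into its parts with $i<j$ and with $i>j$. Each part has independent columns. The covariance of a column is block diagonal in $i$, and each block has trace at most $\rho\kappa_a^2$. Lemma A.1 gives $\mathbb E\|W^{(a)}\|_{\infty\to2}\le6n\sqrt\rho\,\kappa_a$. Since $\sum_a\kappa_a\le K$, we get $\mathbb E\Theta\le6K\sqrt{nd}$.

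**Corruption.** Let $a_t$ be the number of edges of $A_t$, and let $r_t$ be the number of altered slots in layer $t$. This layer contributes at most $\|H_t\otimes H_t-A_t\otimes A_t\|_1$ to $\|\Phi(H)-\Phi(A)\|_1$.

- Suppose $a_t\le nd$. Then $\|H_t-A_t\|_1\le2r_t$, because the layer is emptied only if $r_t>nd\ge a_t$. The contribution is at most $2r_t(\|H_t\|_1+\|A_t\|_1)\le12nd\,r_t$.
- Suppose $a_t>nd$. The contribution is at most $\|H_t\|_1^2+\|A_t\|_1^2\le20a_t^2$.

With $\Upsilon=\sum_ta_t^2\mathbf 1\{a_t>nd\}$, it follows that
$$\|\Phi(H)-\Phi(A)\|_1\le24\,\delta n^2Td^2+20\Upsilon.\tag{C.4}$$
As $\mathbb Ea_t\le nd/2$, the event $a_t>nd$ implies $a_t\le2(a_t-\mathbb Ea_t)$. Thus $\mathbb E\Upsilon\le4\sum_t\operatorname{Var}a_t\le2nTd$.

**Combining the bounds.** The variables $\|\Xi\|_1$, $\Theta$, $\Upsilon$ and $N(\Phi(W))$ do not depend on $\tilde A$. Lemma B.1 applies by (A.1). Let $\mathcal G$ be the set on which each of the four is at most eight times its mean. By Markov's inequality, $\mathbb P(A\in\mathcal G)\ge1/2$.

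The objective at $X$ is at least its value at $\Pi$. By (B.1), (C.2) and (C.3),
$$\mathcal L\le2\sqrt{2\pi\mathcal L/m}\;\Theta+2N(\Phi(W))+2m^{-2}\big(\|\Xi\|_1+\|\Phi(H)-\Phi(A)\|_1\big).$$
The first term on the right is at most $\mathcal L/2+4\pi\Theta^2/m$. On $\mathcal G$, (C.4) and (4.1) therefore give
$$\frac{\mathcal L}{Td^2}\le C\Big[\frac{K^2}{\beta Td}+\frac K{\sqrt Td}+\frac1{\beta^2}\Big(\delta+\frac1n+\frac1{nd}\Big)\Big]\le C\eta_1\lambda\beta^3 .$$
By (C.1), $\|\bar X-\Pi\|_F^2\le C\eta_1\beta$.

**Rounding.** We use the argument of [18]. The matrix $\hat U\hat U^\top$ is a nearest rank-$K$ projection to $\bar X$. Hence, for some orthogonal matrix $O$,
$$\|\hat U-UO\|_F\le\|\hat U\hat U^\top-\Pi\|_F\le2\|\bar X-\Pi\|_F.$$
Replace each row of $\hat U$ by its $K$-means center, and call the result $\check U$. Since $UO$ has $K$ distinct rows, $\|\check U-UO\|_F^2\le C\eta_1\beta$. These $K$ rows are at mutual distance at least $2/\sqrt n$.

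Call node $i$ bad if the $i$-th rows of $\check U$ and $UO$ are at distance at least $1/\sqrt n$. There are at most $C\eta_1m\le m/400$ bad nodes, if $\eta_1$ is small. So every community has a good node, and good nodes of different communities lie in different clusters. As there are only $K$ clusters, all good nodes are correctly classified. ∎

## Appendix D. Proof of Theorem 4.1

We choose absolute constants in the following order: a small $c_1\le1$, a large $C_1$, and a small $\eta\le\eta_1$. In Steps 1–5, the constants $C$ depend on none of these. Put
$$\sigma=\rho\sqrt{\lambda T},\qquad s_0=ne^{-c_1\Gamma/12}+\frac{C_1K\varepsilon}{\lambda^2\beta^3d}.$$
Counting the endpoints of altered slots and using (A.1), we have
$$h\le\frac{160\sqrt K\,\varepsilon n}{\lambda\beta},\qquad\frac{K\varepsilon}{\lambda^2\beta^3d}\le\frac{\sqrt K\,\varepsilon n}{\lambda\beta}\le\eta m,\qquad ne^{-c_1\Gamma/12}\le\frac{12\eta m}{c_1}.$$
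This proves the second inequality in (4.2). It also shows that $h+s_0\le m/800$ for small $\eta$.

The iterates depend on the noise through the adversary, so we need estimates that are uniform over labelings. Let $s$ be an integer with $s_0<s\le m$. A *configuration of size $s$* consists of:

- a labeling $u$ that differs from $z$ at no more than $\min\{2s,m/400\}$ nodes;
- a set $J$ of $s$ nodes;
- a label $a_i\in[K]$ and a sign $\tau_i$ for each $i\in J$.

There are at most $(2enK/s)^{3s}$ configurations of size $s$. In Steps 1–4 we fix one and put $x=c_1s\Gamma$.

**Step 1: the population profiles.** All classes of $u$ have $\hat n_b\ge m/2$. The matrix $M=Z^\top\bar Z$ satisfies $\|M-I\|\le\|M-I\|_1\le1/100$. Moreover,
$$\mathcal C_u(P)=M^\top[B_1M,\dots,B_TM],\qquad\mathcal R_u(P)=Z(M^\top)^{-1}\mathcal C_u(P).\tag{D.1}$$
Thus $\mathcal C_u(P)$ has entries in $[0,\rho]$, and $\sigma_K(\mathcal C_u(P))\ge0.98\sigma$.

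Let $\mathcal B$ be the set of $B\in[0,\rho]^{K\times TK}$ with $\sigma_K(B)\ge\sigma/2$. For $B,B'\in\mathcal B$,
$$\|B^\dagger\|\le\frac2\sigma,\qquad\max_{k,a}|B^\dagger_{ka}|\le\frac{4\sqrt K\rho}{\sigma^2}=\frac{4m}\Gamma,\qquad\|B^\dagger-B'^\dagger\|_F\le\frac{8\|B-B'\|_F}{\sigma^2}.\tag{D.2}$$
The first two bounds follow from $B^\dagger=B^\top(BB^\top)^{-1}$. The third follows from the identity
$$B^\dagger-B'^\dagger=B^\dagger(B'-B)B'^\dagger-(I-B^\dagger B)(B'-B)^\top(B'B'^\top)^{-1}.$$

**Step 2: noise in the class profiles.** Define $|w|_\rho=(\sum_k\min\{w_k^2,\rho^2\})^{1/2}$, where the sum runs over all entries. This function is subadditive, and $\|\operatorname{clip}w-\operatorname{clip}w'\|_F\le|w-w'|_\rho$. Let $W^J$ be the restriction of $W$ to the slots that meet $J$. We claim that, with probability at least $1-2e^{-x}$,
$$|\mathcal C_u(W)|_\rho^2\le\frac{C\rho}{m^2}(K^2T+x),\qquad|\mathcal C_u(W^J)|_\rho^2\le\frac{C\rho}{m^2}\Big(\frac{KTs}m+x\Big).\tag{D.3}$$

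Let $w$ be either of the two matrices. Summing variances bounds $\mathbb E\|w\|_F^2$ by $8K^2T\rho/m^2$ in the first case and by $32KTs\rho/m^3$ in the second.

Suppose $|w|_\rho>y$. Truncate the entries of $w$ to $[-\rho,\rho]$ and rescale to Frobenius norm $y$. This gives a matrix $v$ with $\|v\|_F\le y$, entries bounded by $\rho$, and $\operatorname{tr}(v^\top w)>y^2$.

For any fixed $v$ obeying these two norm bounds, $\operatorname{tr}(v^\top w)$ is a linear form in the slot variables. It meets the conditions of (F2) with $\nu=8\rho y^2/m^2$ and $b=8\rho/m^2$. So, with probability at least $1-e^{-x}$, the supremum over such $v$ is at most
$$2y\,\mathbb E\|w\|_F+Cy\sqrt{\rho x}/m+C\rho x/m^2.$$
This is at most $y^2$ when $y^2$ is a large constant multiple of $\mathbb E\|w\|_F^2+\rho x/m^2$. The claim (D.3) follows.

**Step 3: location of $\hat B$.** For every $\tilde A\in\mathcal N_\varepsilon(A)$,
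$$|\mathcal C_u(\tilde A-A)|_\rho^2\le\rho\|\mathcal C_u(\tilde A-A)\|_1\le8\rho\,\varepsilon nTd/m^2.$$
Also $\|\mathcal C_u(P-\langle P\rangle)\|_F^2\le4KT\rho^2/m^2$. On the event (D.3), these bounds and (A.1) give
$$\frac{\|\hat B-\mathcal C_u(P)\|_F^2}{\sigma^2}\le\frac{C(K^2T+x+\varepsilon nTd)}{\lambda\beta^2nTd}\le C(\eta+c_1)\le10^{-4}.\tag{D.4}$$
In particular, $\hat B\in\mathcal B$.

Let $B^J=\operatorname{clip}\mathcal C_u(A-W^J)$. This matrix depends only on the slots of $A$ disjoint from $J$. On the same event,
$$\|\hat B-B^J\|_F^2\le r^2:=\frac{C\rho}{m^2}\Big(\frac{KTs}m+x+\varepsilon nTd\Big).$$
So, whatever the adversary does, $\hat B$ lies in $\mathcal B^J=\{B\in\mathcal B:\|B-B^J\|_F\le r\}$.

**Step 4: noise in the scores.** Condition on the slots disjoint from $J$. This fixes $\mathcal B^J$, which we may assume nonempty. Define
$$\mathcal Z=\sup_{B\in\mathcal B^J}\sum_{i\in J}\tau_i\big(\mathcal R_u(W)B^\dagger\big)_{ia_i}=\sup_{B\in\mathcal B^J}\sum_{i\in J}\sum_{t,j}\tau_i(W_t)_{ij}\frac{B^\dagger_{(t,u_j),a_i}}{\hat n_{u_j}}.$$
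Only slots meeting $J$ appear, each at most twice. By (D.2), fact (F2) applies with $b=16/\Gamma$ and $\nu=16\rho s/(m\sigma^2)\le16s/\Gamma$.

The sum has the form $\operatorname{tr}(\Omega^\top B^\dagger)$, where $\Omega$ is centered and
$$\mathbb E\|\Omega\|_F^2\le2\rho sT\sum_j\hat n_{u_j}^{-2}\le4\rho sTK/m.$$
Subtract its value at one fixed element of $\mathcal B^J$, which has mean zero. The last bound in (D.2) then gives $\mathbb E\mathcal Z\le16r\sigma^{-2}\,\mathbb E\|\Omega\|_F$. By (A.1) and $s>s_0$,
$$\frac{(\mathbb E\mathcal Z)^2}{s^2}\le C\Big[\Big(\frac K{\lambda\beta^2nd}\Big)^2+\frac{\sqrt K}{\lambda\beta^2nd}+\frac{K\varepsilon}{\lambda^2\beta^3d\,s}\Big]\le C\Big(\eta+\frac1{C_1}\Big).$$
With our choice of constants, it follows that with probability at least $1-e^{-x}$,
$$\mathcal Z\le2\mathbb E\mathcal Z+C\sqrt{c_1}\,s<0.3s.\tag{D.5}$$

**Step 5: union bound.** For $s>s_0$ we have $n/s\le e^{c_1\Gamma/12}$. By (A.1), also $2eK\le e^{c_1\Gamma/12}$. Put $s_1=\lfloor s_0\rfloor+1$. The probability that (D.3) or (D.5) fails for some configuration is at most
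$$\sum_{s\ge s_1}3(2enK/s)^{3s}e^{-c_1s\Gamma}\le6e^{-c_1s_1\Gamma/2}\le6\min\{n^{-1},e^{-c_1\Gamma/2}\}.$$
For the last inequality, note that either $c_1\Gamma\ge6\log n$ or $s_1\ge\sqrt n$. From now on, assume that no such failure occurs and that the conclusion of Proposition C.1 holds.

**Step 6: contraction.** Fix $\tilde A\in\mathcal N_\varepsilon(A)$, and permute the labels of $u^0$ to match $z$. Let $\ell_k$ be the number of nodes at which the $k$-th iterate $u$ differs from $z$. Suppose $\ell_k\le m/400$. The score matrix is
$$\mathcal R_u(\tilde A)\hat B^\dagger=\mathcal R_u(P)\hat B^\dagger-\mathcal R_u(P-\langle P\rangle)\hat B^\dagger+\mathcal R_u(\tilde A-A)\hat B^\dagger+\mathcal R_u(W)\hat B^\dagger .$$
Let $s$ be the least integer exceeding $\max\{s_0,\ell_k/2\}$. Then $s\le m$, and $u$ belongs to configurations of size $s$, so (D.4) applies. We bound the first three terms.

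- By (D.2) and (D.4), $\|\mathcal C_u(P)\hat B^\dagger-I\|\le0.02$. By (D.1), the first term is entrywise within $0.04$ of $Z$.
- The rows of $\mathcal R_u(P-\langle P\rangle)$ have norm at most $2\rho\sqrt T/m$. So the entries of the second term are at most $4/(m\sqrt\lambda)\le0.06$ in absolute value.
- By (D.2), each altered slot at node $i$ changes a score of $i$ by at most $8/\Gamma$. So the third term is at most $0.1$ in absolute value on rows of nodes that are not heavy.

A node is labeled correctly if its row of scores is entrywise within less than $1/2$ of its row of $Z$. Thus a node $i$ that is not heavy and is misclassified in the next round has a label $a_i$ and a sign $\tau_i$ with $\tau_i(\mathcal R_u(W)\hat B^\dagger)_{ia_i}\ge0.3$. If there were $s$ such nodes, they would form with $u$ a configuration in which $\hat B\in\mathcal B^J$ and $\mathcal Z\ge0.3s$. This contradicts (D.5). Hence
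$$\ell_{k+1}\le h+\max\{\lfloor s_0\rfloor,\ell_k/2\}\le m/400,$$
and the argument applies to every round.

Put $\ell_*=\max\{2h,h+\lfloor s_0\rfloor\}$. Then $(\ell_{k+1}-\ell_*)_+\le\frac12(\ell_k-\ell_*)_+$. After $\lceil\log_2n\rceil$ rounds this integer is below one, so $\ell(\hat z,z)\le\ell_*\le2h+s_0$. This proves (4.2). ∎

## Appendix E. Proofs of the lower bounds

*Proof of Theorem 4.5.* Encode the labels as $x\in\{\pm1\}^n$, and take $(P_t)_{ij}=\frac\rho2(1+\theta_tx_ix_j)$ with $|\theta_t|\le1/2$. The signal strength is $T^{-1}\sum_t\theta_t^2$. Start from a balanced $x$. Flipping at most $n/6$ labels leaves both communities with at least $n/3$ nodes.

We use the following observation twice. Let $x'$ be $x$ flipped on a set $S$ of size $s\le n/6$. Suppose networks $A$ and $A'$ with these labels can be coupled so that $A'$ is an allowed corruption of $A$ with probability at least $1/2$. Since $\ell(\hat z(A'),x)+\ell(\hat z(A'),x')\ge s$, the risk is at least $s/4$.

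(a) Let $\theta_t=1/2$ in $T_1=\lceil4\lambda T\rceil\le5\lambda T$ layers, and $\theta_t=0$ in the others. Take $s=\lfloor\min\{n/6,\varepsilon n/(5\lambda)\}\rfloor$. Under the optimal coupling of each slot, the expected distance between $A$ and $A'$ is at most $T_1sd/2\le\varepsilon nTd/2$. Markov's inequality and the observation give the second bound.

For the first bound, use no corruption. Draw the labels on a set $S$ of $n/6$ nodes uniformly, and keep the others fixed. Choose the global sign of the estimate so that it agrees with at least half of the fixed labels. The opposite sign makes at least $|S^c|/2\ge|S|$ errors, so the loss is at least the number of errors in $S$.

Flipping one label gives two laws whose Kullback–Leibler divergence is at most
$$T_1n\frac{(\rho/2)^2}{\rho/16}\le20\lambda Td.$$
By the Bretagnolle–Huber inequality [14], each node of $S$ is misclassified with probability at least $\frac14e^{-20\lambda Td}$. Summing over $S$ gives the first bound.

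(b) Let the $\theta_t$ be independent and uniform on $\{\pm1/2\}$. Take $s=2\lfloor\min\{n/12,\varepsilon/(64d)\}\rfloor$, and let $S$ contain $s/2$ nodes from each community. Call a layer *active* if it has an edge between $S$ and $S^c$. This has probability at most $sd$. Since $S^c$ is balanced, the probability is the same for both values of $\theta_t$.

Construct $(\theta',A')$ as follows. Leave inactive layers and their parameters unchanged. In an active layer, put $\theta_t'=-\theta_t$, keep the slots between $S$ and $S^c$, and redraw all other slots from the model $(x',\theta_t')$.

The slots between $S$ and $S^c$ have the same law under $(x,\theta_t)$ and $(x',-\theta_t)$. The other slots have the same law under $(x,\theta_t)$ and $(x',\theta_t)$. It follows that $\theta'$ is uniform and that $A'$ follows the model $(x',\theta')$.

With probability at least $3/4$, at most $4sdT\le\varepsilon T/8$ layers are active. Condition on $\theta$ and on the slots between $S$ and $S^c$. The redrawn slots then change independently, each with probability at most $\rho$. By (F1), a given node belongs to more than $\varepsilon Td$ altered slots with probability at most $e^{-\varepsilon Td}\le1/(4n)$. So $A'$ is an allowed corruption with probability at least $1/2$. The observation, averaged over $\theta$ and $\theta'$, completes the proof. ∎

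*Proof of Proposition 4.6.* Delete every edge that shares an endpoint with another edge of its layer. The expected number of deletions is at most $(nTd/2)(2d)=nTd^2$. By Markov's inequality, their number is at most $\varepsilon nTd$ with probability at least $1-d/\varepsilon$. Each remaining layer is a matching, so its square is diagonal. ∎

## References

[1] J. Agterberg, Z. Lubberts and J. Arroyo. Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.

[2] S. R. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

[3] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[4] S. Bhattacharyya and S. Chatterjee. General community detection with optimal recovery conditions for multi-relational sparse networks with dependent layers. arXiv:2004.03480.

[5] S. Chen, S. Liu and Z. Ma. Global and individualized community detection in inhomogeneous multilayer networks. *Ann. Statist.*, 2022.

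[6] J. Ding, T. d'Orsi, R. Nasser and D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.

[7] J. Ding, Y. Hua, K. Lindberg, D. Steurer and A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.

[8] T. d'Orsi and L. Trevisan. A Ihara–Bass formula for non-Boolean matrices and strong refutations of random CSPs. arXiv:2204.10881.

[9] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[10] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.*, 2017.

[11] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[12] T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.*, 2004.

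[13] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 2005.

[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*, Chapter 14. Cambridge University Press, 2020.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] J. Lei, K. Chen and B. Lynch. Consistent community detection in multi-layer network data. *Biometrika*, 2020.

[17] J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. arXiv:2003.08222.

[18] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[19] J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.

[20] A. Liu and A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.

[21] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Learning communities in the presence of errors. *COLT*, 2016.

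[22] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

[23] S. Paul and Y. Chen. Consistent community detection in multi-relational data through restricted multi-layer stochastic blockmodel. *Electron. J. Stat.*, 2016.

[24] J. Peng and Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

[25] A. Schmidhuber and M. B. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.

[26] A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.
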